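# The Sample Complexity of Bayesian Adaptive Data Analysis Is Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of adaptive data analysis depends on the dimension when the analyst and the curator share a prior over the population. Our mechanism, **RAMP** (Rising-threshold Audit of Median Proposals), checks each proposed answer against the posteriors of longer and longer prefixes of the sample. For every prior over distributions on $d$-bit records, it answers $k$ adaptive statistical queries to accuracy $\epsilon$ from $\epsilon^{-2}\log d\cdot\mathrm{polylog}(k/\epsilon)$ samples. Earlier general bounds were polynomial in $\min\{k,d\}$. We also construct a prior on which every curator needs $\Omega(\epsilon^{-2}\log d\,\log k)$ samples, provided $k$ and $d$ exceed a fixed power of that quantity. The dependence on the dimension is therefore tight, and the non-adaptive rate is unattainable even in polynomial dimension.

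## 1 INTRODUCTION

Reusing a data set is one of the basic hazards of statistical learning. A *curator* holds $n$ independent records from a population $P$ on $\{0,1\}^d$. An *analyst* asks for the means of $k$ functions $q:\{0,1\}^d\to[0,1]$, choosing each after seeing the earlier answers. The curator is $(\epsilon,\delta)$-*accurate* if, with probability at least $1-\delta$, every answer is within $\epsilon$ of its population value. For queries fixed in advance, the *static rate* $n=O(\epsilon^{-2}\log(k/\delta))$ suffices. Results for adaptive queries can be sorted into *worst-case* bounds, *prior-specific* guarantees, and *restricted* lower bounds.

Worst-case bounds (Dwork et al., 2015a) allow the analyst to know $P$. Bassily et al. (2016) obtain $\tilde O(\sqrt k/\epsilon^2)$ samples and, through the mechanism of Hardt and Rothblum (2010), $\tilde O(\sqrt d\log k/\epsilon^3)$. Gribelyuk et al. (2026) revisit the dependence on $\epsilon$. A polynomial dependence on $\min\{k,d\}$ is unavoidable in this model (Hardt & Ullman, 2014; Steinke & Ullman, 2015).

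Prior-specific guarantees belong to the Bayesian model of Elder (2016a). There $P$ is drawn from a public prior and is revealed to neither party. Elder asked whether the static rate is achievable in this model and, if it is not, what the true limit is. He showed that it is achievable for Dirichlet priors (Elder, 2016b). Feldman et al. (2026) point out that, by the minimax theorem, the model also captures a known analyst facing a worst-case population.

Restricted lower bounds apply to the Bayesian model but cover only some curators. Elder (2016a) defeats curators that report a function of the posterior mean. Nissim et al. (2023) defeat polynomial-time curators under cryptographic assumptions. They also show that attacks of the previously known form cannot defeat unbounded curators, whose power they leave open.

This paper settles the question up to factors polylogarithmic in $k/(\epsilon\delta)$. We describe a mechanism for arbitrary priors (Section 2) and show that

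$$n\le \frac{\log d}{\epsilon^2}\,\log^{O(1)}\frac{k}{\epsilon\delta}$$

samples suffice (Section 3). The main ingredient is an information inequality: a sample of roughly $\log d$ records knows almost as much about any random variable as one fresh record does, even if the variable was chosen after seeing the sample. We then prove that $\Omega(\epsilon^{-2}\log d\log k)$ samples are necessary once $k$ and $d$ exceed a fixed power of this quantity (Section 4). Thus, at constant accuracy, the dimension at which polynomially many queries can defeat every curator is $2^{n^{1-o(1)}}$.

As in Elder's model, we assume that the prior is correct and place no limit on computation. Throughout, $k,d\ge2$ and $\epsilon,\delta\le 1/2$. We write $\log$ for the base-2 logarithm and measure entropy in nats.

## 2 RAMP: RISING-THRESHOLD AUDIT OF MEDIAN PROPOSALS

Answering from public information, and consulting the data only to correct mistakes, goes back to the median mechanism of Roth and Roughgarden (2010). The difficulty is that corrections leak information about the sample. Enough leakage can make even the full posterior uninformative about a later query.

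**RAMP** ranks the data. Short prefixes of the sample get the first chance to object to a proposal, and longer prefixes need slightly more confidence to object. We will show that the number of objections left to the longer prefixes decays geometrically.

Split the sample into *blocks* of $r=\lceil 6/\epsilon^2\rceil$ records. For $j=0,\dots,S$, *level* $j$ sees the first $jm$ blocks, denoted $E_j$, so $n=rmS$. The parameters $m$ and $S$ are set in Section 3. Let $Y$ be a hypothetical fresh block from $P$. Let $g_q(Y)$ be the empirical mean of $q$ on $Y$, rounded to the nearest multiple of $1/r$. Define

$$\theta_j=\frac23+\frac{j}{6(S+1)},\qquad N=k+\left\lceil \frac{36k\ln(r+1)}{\delta}\right\rceil .$$

The mechanism runs for at most $N$ internal rounds, with outcomes $W_t\in\{0,+,-\}$.

**Algorithm 1 RAMP**

On receiving a query $q$, repeat the following, where $t$ counts rounds over all queries.

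1. If $t>N$, give up.
2. Let $a$ be the smallest median of $g_q(Y)$ given $W_{<t}$.
3. Find the first level $j\in\{1,\dots,S\}$ at which
$$\Pr(g_q(Y)>a\mid E_j,W_{<t})\ge\theta_j\quad\text{or}\quad \Pr(g_q(Y)<a\mid E_j,W_{<t})\ge\theta_j .$$
4. If there is one, it *objects*. Set $J_t=j$, and set $W_t=+$ or $W_t=-$ respectively.
5. Otherwise set $W_t=0$, answer $a$, and wait for the next query.

All medians and probabilities are computed in a *reference process*. This is the same algorithm with one more level, $S+1$, which sees $E_{S+1}=(E_S,P)$.

The definition is not circular, because round $t$ uses only the law of the earlier rounds. It also does not depend on the analyst's strategy. The set of pairs $(P,E_S)$ consistent with a history is determined by the queries and outcomes in that history. On histories of reference probability zero, **RAMP** acts arbitrarily.

**RAMP** and the reference process coincide until level $S+1$ first objects.

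## 3 ANALYSIS

This section shows that the reference process is accurate and that its extra level is unlikely ever to be used (Theorem 3.1). The bound is stated in terms of an information-theoretic quantity, which we then estimate (Lemma 3.4) to obtain the sample complexity (Theorem 3.2).

### 3.1 A GENERAL SAMPLE COMPLEXITY BOUND FOR RAMP

Fix the analyst's coins and work in the reference process. Let $W=(W_1,\dots,W_N)$, padded with zeros after the last answer. Let

$$M_j=\mathbb E\,\#\{t: W_t\neq0,\ J_t>j\}.$$

This sequence is nonincreasing, and $M_0\le N$.

We use two facts. First, for finite-valued $U,V$ and any sets $A_v$, Pinsker's inequality gives

$$I(U;V)\ge 2\sum_v\Pr(V=v)\big(\Pr(U\in A_v\mid V=v)-\Pr(U\in A_v)\big)^2. \tag{1}$$

Second, objections are *calibrated*. The event $\{W_t=+,J_t=j\}$ is determined by $(E_j,W_{<t})$. Given this event and $(E_i,W_{<t})$ for any $i\le j$, the probability that $g_q(Y)>a$ is therefore at least $\theta_j$. The same holds for the other sign.

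**Lemma 3.1** *Every answer of the reference process is $\epsilon$-accurate, and the process gives up with probability at most $\delta/2$.*

**Proof**. If $a$ is answered, level $S+1$ did not object, so $\Pr(g_q(Y)\le a\mid P)>1/6$. Suppose the mean of $q$ exceeded $a+\epsilon$. The rounding error is at most $\epsilon/2$, so Chebyshev's inequality would bound this probability by $1/(r\epsilon^2)\le1/6$. The other side is symmetric.

Now condition on the history at the arrival of a query $q$. In each of its rounds, the events $g_q(Y)>a$ and $g_q(Y)<a$ have probability at most $1/2$ given $W_{<t}$. An objection raises the corresponding probability to at least $2/3$. By (1), the information that $W_t$ gives about $g_q(Y)$ is at least $1/18$ times the probability of an objection.

By the chain rule, these amounts sum to at most $\ln(r+1)$. Hence $M_0\le18k\ln(r+1)$. Giving up requires more than $N-k$ objections, and Markov's inequality finishes the proof. □

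The next lemma combines a description-length bound, as in Dwork et al. (2015b), with a lower bound on what a fresh block knows.

**Lemma 3.2** *If $M_j>0$ and $j+u\le S$, then*

$$H(W\mid E_j)\le M_j\ln\frac{2eN}{M_j},\qquad I(Y;W\mid E_j)\ge2\left(\frac{u}{6(S+1)}\right)^2\frac{M_{j+u}^2}{M_j}.$$

**Proof**. Let $V_t=W_t$ if the objection in round $t$ comes from a level above $j$, and let $V_t=0$ otherwise. Given $E_j$, the sequence $V$ determines $W$ round by round. With $p_t=\Pr(V_t\ne0)$, we have $H(V_t)\le p_t\ln(2e/p_t)$ and $\sum_tp_t=M_j$. Concavity gives the first bound.

For the second, write $I(Y;W\mid E_j)=\sum_tI(Y;W_t\mid E_j,W_{<t})$. A *cell* $c$ consists of a round $t$, a value of $(E_j,W_{<t})$ at which no level up to $j$ objects, and a nonzero value of $W_t$. Let $p_c$ be the probability of the cell, and $p'_c$ the probability of the cell together with $J_t>j+u$. Then $\sum_cp_c=M_j$ and $\sum_cp'_c=M_{j+u}$.

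Given $(E_j,W_{<t})$, the event named by the cell's sign has probability below $\theta_j$. Given $W_t$ as well, calibration raises this to at least $\theta_j+(\theta_{j+u}-\theta_j)p_c'/p_c$. By (1),

$$I(Y;W\mid E_j)\ge2(\theta_{j+u}-\theta_j)^2\sum_c (p'_c)^2/p_c .$$

The Cauchy–Schwarz inequality completes the proof. □

So a fresh block would remove a noticeable part of the entropy of $W$. The curator's own next block might remove none, since the queries may depend on it. We need to know how many of the curator's blocks make up for one fresh block.

Define the *catch-up length* $m(\eta,\ell)$ as the least $m$ with the following property. Let $Y,X_1,\dots,X_m$ be finite-valued and i.i.d. given a random element $P$. Let $W$ be finite-valued and independent of $Y$ given $(P,X_{1:m})$. Then

$$I(Y;W)\le I(X_{1:m};W)+\eta H(W)+2^{-\ell}H(Y). \tag{2}$$

**Theorem 3.1** *Let*

$$p=\left\lceil\log\frac{2N}\delta\right\rceil,\quad \Lambda=\ln\frac{4eN}{\delta},\quad \gamma=\frac1{18p},\quad u=\left\lceil\frac{8\Lambda}{\gamma^2}\right\rceil,\quad \ell=\left\lceil\log\frac{16rd}{\gamma^2\delta}\right\rceil .$$

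*With $S=2pu$ and $m=m(1/u,\ell)$, **RAMP** is $(\epsilon,\delta)$-accurate for every prior and every analyst.*

**Proof**. We claim that $M_{j+2u}\le\max\{M_j/2,\delta/2\}$ whenever $j+2u\le S$. Suppose not, and let $j\le i<j+u$. Since $u/(6(S+1))\ge\gamma$, Lemma 3.2 gives

$$H(W\mid E_i)\le H(W\mid E_j)\le\Lambda M_j,\qquad I(Y;W\mid E_i)\ge\gamma^2M_j/2 .$$

Apply (2) to the next $m$ blocks, conditionally on each value of $E_i$, and average. Using $H(Y)\le rd$ and $M_j>\delta/2$,

$$H(W\mid E_i)-H(W\mid E_{i+1})\ge\frac{\gamma^2M_j}2-\frac{\Lambda M_j}u-\frac{\gamma^2\delta}{16}\ge\frac{\gamma^2M_j}4 .$$

Summing over the $u$ values of $i$ gives $H(W\mid E_j)\ge2\Lambda M_j$, a contradiction.

Applying the claim $p$ times yields $M_S\le\delta/2$. Thus **RAMP** departs from the reference process with probability at most $\delta/2$. Lemma 3.1 accounts for the other $\delta/2$. □

### 3.2 THE CATCH-UP LENGTH

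Theorem 3.1 is useful only if the catch-up length is small. We now show that it is nearly linear in $\ell$. The notation of this subsection is independent of Section 3.1.

The extreme case of (2) is a key that every fresh record knows and the sample does not. Providing such a key for every possible sample forces exponentially long records, as in the broadcast-encryption bound of Blundo and Cresti (1994). Here the hidden part of $W$ may be a small fraction of its entropy, and it need not be a separate random variable.

We therefore study many independent copies of $W$. A record has bounded entropy, so what it knows per copy must eventually fall as the number of copies doubles. It can fall only when the copies are redundant. We show that each instance of redundancy improves a predictor for $W$, and that the total improvement is bounded. Entropy summed over all scales serves as the potential, loosely as von Neumann entropy does in Nayak (1999).

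Fix variables as in the definition of (2), and put

$$h=H(W),\qquad b=I(Y;W)-I(X_{1:m};W).$$

By the chain rule, $I(Y;W\mid X_{1:j})\ge b$ for every $j\le m$.

Take integers $\kappa\ge1$ and $L\ge w\ge2$ with $K=2^\kappa\ge w+1$, and let $m=KwL$. Consider the complete $K$-ary tree of depth $wL$. Each internal node $v$ holds samples $X^v_1,\dots,X^v_K$, all i.i.d. given $P$ with the law of $Y$. Let $\Omega$ consist of $P$ and all these samples. The root has an empty *prefix*. The $j$th child $v'$ of $v$ has prefix and *witness*

$$E_{v'}=(E_v,X^v_{1:j-1}),\qquad Y_{v'}=X^v_j .$$

A *draw at $v$* is produced in three steps. Choose a leaf below $v$ uniformly, extend its prefix to length $m$ with fresh samples, and generate $W$ from $P$ and that sequence. Only the value of $W$ is recorded. Different draws are independent given $\Omega$.

For draws $Z_1,Z_2,\dots$ at $v$, define

$$f_\rho(s)=2^{-s}H(Z_{1:2^s}\mid E_v),\qquad \beta_\rho(s)=2^{-s}I(Y_v;Z_{1:2^s}\mid E_v),$$

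each averaged over the nodes $v$ at depth $\rho$ (with $\rho\ge1$ for $\beta_\rho$). The triple $(E_v,Y_v,Z_1)$ has the law of $(X_{1:j},Y,W)$, where $j$ is the length of $E_v$. Together with subadditivity, this gives

$$h\ge f_\rho(0)\ge f_\rho(1)\ge\dots\ge0,\qquad \beta_\rho(0)\ge b,\qquad 0\le\beta_\rho(s)\le2^{-s}H(Y). \tag{3}$$

Finally, let $z=(\kappa+1)(w+1)+\lceil\log L\rceil$ and

$$c_\rho(s)=\sum_{i=0}^w\Big(f_{\rho+i}(s)-f_{\rho+i}(s+z)+\frac hL\Big).$$

By telescoping,

$$\sum_{s=0}^{L-1}c_\rho(s)\le(w+1)(z+1)h. \tag{4}$$

**Lemma 3.3** *Let $\rho+w\le wL$, $a\ge0$ and $a_0=\max\{a-w,0\}$. Then*

$$\begin{aligned}\sum_{i=1}^w\big(\beta_{\rho+i}(a_0)-\beta_{\rho+i}(a+\kappa)\big)\le{}&\sum_{i=1}^w\big(f_{\rho+i}(a)-f_{\rho+i}(a+\kappa)\big)\\&+\frac12\sum_{s=a_0+1}^a\big(f_\rho(s)-f_{\rho+w}(s+\kappa)\big)+\frac{4w}K\sum_{s=a_0}^ac_\rho(s).\end{aligned}$$

**Proof**. Follow a uniformly random path from the root. Let $v_i$ be its node at depth $\rho+i$, and let $E^i=E_{v_i}$. Every information quantity below is computed for a fixed path and then averaged over the path. Stage $i$ of the construction depends on the path only through $v_i$.

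*Construction.* An *array at $v_i$* has one row for each node at depth $\rho+w$ in the subtree of $v_i$. The entries of a row are draws at that node, and all entries are independent given $\Omega$. To *read* a column is to take its entry in an independent uniformly random row, without recording the row. This produces a draw at $v_i$.

We build arrays $F^i$ at $v_i$ and *dictionaries* $C^i=(C^i_s)_{a_0\le s\le a}$, where $C^i_s$ is a function of $C^i_{s+1}$.

At stage 0, take an array at $v_0$ with $2K2^a$ columns and read them to obtain $Z_1,Z_2,\dots$. Set $C^0_s=Z_{1:2^s}$, and delete the first $2^a$ columns to obtain $F^0$.

At stage $i=1,\dots,w$, do the following.

1. Replace $C^{i-1}$ by a new sample from its conditional law given $(F^{i-1},E^{i-1})$.
2. Keep the rows of $F^{i-1}$ in the subtree of $v_i$, and read the columns to obtain $Z_1,Z_2,\dots$.
3. Set $C^i_s=(C^{i-1}_s,Z_{1:2^s})$, and delete the first $2^a$ columns to obtain $F^i$.

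At least $K2^a$ columns always remain.

Step 1 is the copy construction of Zhang and Yeung (1998). It preserves the law of $(C^{i-1},F^{i-1},E^{i-1})$ and makes $C^{i-1}$ independent of $\Omega$ given $(F^{i-1},E^{i-1})$. Consequently, if $U$ and $V$ are functions of $\Omega$, $F^{i-1}$ and the new row choices, then

$$I(C^{i-1}_s;U\mid V,E^{i-1})\le I(C^{i-1}_s;F^{i-1}\mid E^{i-1}). \tag{5}$$

By induction, the law of $(C^{i-1},F^{i-1},E^{i-1})$ is invariant under column permutations. The conditional law used in step 1 is therefore symmetric in the columns, and the readings of stage $i$ are exchangeable given $(C^{i-1},\Omega)$.

*The dictionaries are small.* We claim that for every $i$,

$$I(C^i_s;F^i\mid E^i)\le2^sc_\rho(s). \tag{6}$$

Let $B_1,\dots,B_{2^z}$ be batches of $2^s$ draws at $v_i$, independent of each other and of $F^i$ given $\Omega$. Then

$$2^{s+z}f_{\rho+i}(s+z)\le H(F^i)+2^zH(B_1\mid F^i,E^i).$$

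Moreover, $H(F^i)\le2K^{w+1}2^ah\le2^{s+z}h/L$. Hence

$$I(B_1;F^i\mid E^i)\le2^s\big(f_{\rho+i}(s)-f_{\rho+i}(s+z)+h/L\big).$$

The readings added to $C_s$ at stage $i$ have the same joint law with $(F^i,E^i)$ as $B_1$. By the chain rule and (5), the left side of (6) grows by at most this amount at stage $i$. Summing over the stages proves (6).

*The witness knows little about them.* Fix a stage $i\ge1$. Abbreviate $C_s=C^{i-1}_s$ (after step 1), $E=E^i$ and $Y=Y_{v_i}$. Average over the $K$ children of $v_{i-1}$ and use the chain rule, as in the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). With (5) and (6), this gives

$$I(Y;C_s\mid E)=\frac1K\,I(X^{v_{i-1}}_{1:K};C_s\mid E^{i-1})\le\frac{2^sc_\rho(s)}K. \tag{7}$$

Define $\tilde\beta(s)=2^{-s}I(Y;Z_{1:2^s}\mid C_s,E)$. By (7),

$$\beta_{\rho+i}(a_0)\le\tilde\beta(a_0)+c_\rho(a_0)/K. \tag{8}$$

*Redundancy improves them.* Let $\lambda_i(s)$ be the entropy of one reading from $F^i$ given $(C^i_s,E^i)$. For $a_0<s\le a$, split $Z_{1:2^s}$ into halves $B$ and $B'$.

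Passing from $v_{i-1}$ to $v_i$ reveals part of the row choice and lengthens the prefix. Both reduce entropy on average, so $H(B'\mid C_s,E)\le2^{s-1}\lambda_{i-1}(s)$. By the chain rule and exchangeability, $H(B'\mid B,C_s,E)\ge2^{s-1}\lambda_i(s)$. Thus

$$I(B;B'\mid C_s,E)\le2^{s-1}\big(\lambda_{i-1}(s)-\lambda_i(s)\big).$$

Nestedness of the dictionaries and exchangeability give, respectively,

$$I(Y;B\mid C_{s-1},E)\le I(Y;C_s\mid E)+I(Y;B\mid C_s,E),$$

$$2I(Y;B\mid C_s,E)\le I(Y;B,B'\mid C_s,E)+I(B;B'\mid C_s,E).$$

Combining the last three displays with (7),

$$\tilde\beta(s-1)\le\tilde\beta(s)+\frac{2c_\rho(s)}K+\frac{\lambda_{i-1}(s)-\lambda_i(s)}2. \tag{9}$$

*Removing the last dictionary.* Split the first $K2^a$ readings into $K$ equal batches. By subadditivity, (5) and (6),

$$H(Z_{1:K2^a}\mid Y,E)\le2^ac_\rho(a)+K\,H(Z_{1:2^a}\mid Y,C_a,E).$$

The left side equals $K2^a\big(f_{\rho+i}(a+\kappa)-\beta_{\rho+i}(a+\kappa)\big)$. The entropy on the right is at most $2^a\big(f_{\rho+i}(a)-\tilde\beta(a)\big)$. Therefore

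$$\tilde\beta(a)\le\beta_{\rho+i}(a+\kappa)+f_{\rho+i}(a)-f_{\rho+i}(a+\kappa)+c_\rho(a)/K. \tag{10}$$

*Summing.* Add (8), (9) for all $s$, and (10), and then sum over $i$. The $\lambda$ terms telescope to $\frac12\sum_s(\lambda_0(s)-\lambda_w(s))$.

Exchangeability gives $\lambda_0(s)\le f_\rho(s)$. The array $F^w$ has a single row. Subadditivity over $K2^s$ of its entries, together with (6), gives $f_{\rho+w}(s+\kappa)\le\lambda_w(s)+c_\rho(s)/K$. Each $c_\rho(s)$ now has total coefficient at most $(3w+1/2)/K\le4w/K$. □

**Lemma 3.4** *For $\eta\in(0,1]$ and integers $\ell\ge1$, we have $m(\eta,\ell)\le\ell\,\big(2\log(2\ell)/\eta\big)^{O(1)}$.*

**Proof**. Set $L=\ell+w$. Sum Lemma 3.3 over $a=0,\dots,L-1$ and $\rho=0,w,\dots,(L-1)w$.

At each of the $Lw$ depths, the left side telescopes in $a$. By (3), it contributes at least

$$w\beta(0)-\sum_{s\ge L-w}\beta(s)\ge wb-2^{1-\ell}H(Y).$$

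We bound the three terms on the right in turn.

- The first contributes at most $Lw\kappa h$.
- Split each summand of the second as $\big(f_\rho(s)-f_{\rho+w}(s)\big)+\big(f_{\rho+w}(s)-f_{\rho+w}(s+\kappa)\big)$. The first part telescopes over $\rho$ to at most $h$, for each of at most $Lw$ pairs $(a,s)$. The second part sums to at most $w\kappa h$ for each $\rho$. The contribution is at most $Lw(1+\kappa)h/2$.
- By (4), the third contributes at most $4Lw(w+1)^2(z+1)h/K$.

Dividing by $Lw^2$,

$$b\le2^{-\ell}H(Y)+\left(\frac{2\kappa}w+\frac{16w(z+1)}K\right)h .$$

Take $w=\lceil4\kappa/\eta\rceil$, where $\kappa$ is the least positive integer with $2^\kappa\ge32w(z+1)/\eta$. Then $K\ge w+1$ and (2) holds. The right side of the condition on $\kappa$ is $O(\kappa^3\eta^{-3}\log(2\ell))$. So $K$ and $w$ are polynomial in $2\log(2\ell)/\eta$, and $m=Kw(\ell+w)$ satisfies the stated bound. □

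**Theorem 3.2** *There is an absolute constant $C$ such that, for every prior over distributions on $\{0,1\}^d$, some curator is $(\epsilon,\delta)$-accurate for $k$ adaptive queries against every analyst using*

$$n\le\frac{\log d}{\epsilon^2}\,\log^C\frac k{\epsilon\delta}$$

*samples.*

**Proof**. If $k\le\log d$, answer each query with its own $O(\epsilon^{-2}\log(k/\delta))$ samples.

Otherwise use **RAMP**, and let $Q=\log(k/(\epsilon\delta))$. The parameters of Theorem 3.1 satisfy $u=O(Q^3)$, $S=O(Q^4)$, $\ell=O(\log d+Q)$ and $\log(2\ell)=O(Q)$. Substitute Lemma 3.4 into $n=rmS$. □

## 4 A PRIOR THAT ATTAINS THE BOUND

We now show that the factor $\log d$ is necessary, and that it multiplies the whole static rate. As in Hardt and Ullman (2014), the analyst traces the curator's records and disables them. Tracing uses threshold columns in the style of Boneh and Shaw (1998). Disabling uses one table for each excluded set, as in Fiat and Naor (1993).

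The obstacle is that our analyst does not know $P$ and so cannot compute tracing scores. We let the population compute them. Each record carries a private random sketch of the tables, and the curator's few sketches reveal only a negligible fraction of the columns. The analyst need not know the true value of the query on which the curator errs, so the barrier of Nissim et al. (2023) does not apply.

### 4.1 THE PRIOR

Let $\epsilon\le1/5000$ and $k,d\ge4$. Set

$$\lambda=\lfloor\tfrac12\log k\rfloor,\qquad p=\lfloor(336\epsilon)^{-2}\rfloor\ge192,\qquad R=\lfloor\tfrac12\log d\rfloor .$$

There are $G=\lambda p$ *groups*, split into $\lambda$ *bundles* of $p$ groups. A *type* is a pair $(g,j)\in[G]\times[R]$. Let

$$\nu=GR,\qquad \xi=\frac{\epsilon}{8R^2},\qquad B=\lceil10/\xi^2\rceil,\qquad T=\lceil100\nu B/\xi\rceil .$$

The prior draws independent thresholds $\tau(t,g,A)$, uniform on $\{0,\dots,R\}$. There is one for each column $t\in[T]$, group $g$ and set $A\subseteq[R]$. Given the thresholds, a random record consists of:

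- a uniformly random type $(g,j)$;
- the bits $\mathbb I(j\le\tau(t,g,A))$, for all $t$ and all $A$ not containing $j$;
- a *sketch*, made of $B$ independent uniform column indices and all thresholds in those columns.

Suppose the curator has $n\le\nu/8$ records.

### 4.2 THE ANALYST

The analyst keeps a set $A_g\subseteq[R]$ of *accused* indices for each group, initially empty. Given these sets, write $\tau_{t,g}=\tau(t,g,A_g)$ and

$$\psi_j(i)=\mathbb I(j\le i)-\frac{R+1-j}{R+1},\qquad \mu_g(i)=\frac1R\sum_{j\notin A_g}\psi_j(i).$$

Both functions take values in $[-1,1]$ and sum to zero over $i\in\{0,\dots,R\}$. Let $\Sigma$ be the set of the $2^\lambda$ sign vectors in $\{\pm1\}^G$ that are constant on each bundle.

The analyst runs $n+1$ epochs, each with two steps.

*Probing.* For every column $t$ and every $\sigma\in\Sigma$, ask the following query. On a record of type $(g,j)$, it equals $\frac12(1+\sigma_g\psi_j(\tau_{t,g}))$ if $j\notin A_g$, and $\frac12$ otherwise. Its mean is

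$$\frac12+\frac1{2G}\sum_g\sigma_g\,\mu_g(\tau_{t,g}).$$

Let $\sigma^t$ be the first sign vector with the largest answer for column $t$.

*Accusing.* Define the score of a type as

$$D_{g,j}=\frac1T\sum_t\sigma^t_g\big(\mathbb I(\tau_{t,g}=j)-\mathbb I(\tau_{t,g}=j-1)\big).$$

Any record can estimate this score by averaging over the columns of its sketch. For each type, ask for the probability that the estimate exceeds $5\xi/2$ in absolute value. At the end of the epoch, accuse all types whose answer is at least $1/2$.

### 4.3 THE LOWER BOUND

**Lemma 4.1** *With probability at least $1-2^\nu e^{-100\nu}$, every choice of sets with $\sum_g|A_g|\le\nu/8$ satisfies*

$$\frac1T\sum_t\max_{\sigma\in\Sigma}\frac1G\sum_g\sigma_g\,\mu_g(\tau_{t,g})\ge5\epsilon .$$

**Proof**. Fix the sets, and call a group *good* if $|A_g|\le R/2$. At most a quarter of the groups are not good. So at least half of the bundles contain $p/2$ or more good groups.

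In a good group, let $R'=R-|A_g|\ge R/2$. The count $\#\{j\notin A_g:j\le\tau_{t,g}\}$ takes each value in $\{0,\dots,R'\}$ with probability at least $1/(R+1)$. Its variance is therefore at least

$$\frac{R'+1}{R+1}\cdot\frac{R'(R'+2)}{12}\ge\frac{R^2}{96}.$$

Thus $\mu_g(\tau_{t,g})$ has variance at least $1/96$.

In a bundle with $p/2$ good groups, the sum $U=\sum_g\mu_g(\tau_{t,g})$ has variance $v\ge p/192\ge1$. Its terms are independent, centered and bounded by 1, so $\mathbb EU^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|U|\ge\sqrt v/2$.

The maximum over $\Sigma$ equals $1/G$ times the sum of $|U|$ over the bundles. It lies in $[0,1]$ and has mean at least $1/(4\sqrt{192p})\ge6\epsilon$. Columns are independent, so Hoeffding's inequality bounds the failure probability by $e^{-2T\epsilon^2}\le e^{-100\nu}$. There are at most $2^\nu$ choices of sets. □

Call a type *active* in an epoch if it occurs in the curator's sample and has not yet been accused.

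**Lemma 4.2** *With probability at least $1-2\nu(n+1)e^{-100\nu}$, every inactive type has $|D_{g,j}|\le\xi$ in every epoch.*

**Proof**. Condition on the curator's sample and coins. The analyst is deterministic, so this fixes the whole transcript, including every $A_g$ and $\sigma^t$.

Fix an epoch and an inactive type $(g,j)$. At most $nB$ columns occur in the curator's sketches. They contribute at most $nB/T\le\xi/2$ to $|D_{g,j}|$.

In the other columns, the thresholds $\tau_{t,g}$ remain independent. Each is uniform on the values consistent with the bits held by the active types of group $g$. None of those bits distinguishes $j-1$ from $j$. The corresponding terms of the score are therefore independent, centered and bounded by 1. By Hoeffding's inequality, they contribute more than $\xi/2$ in absolute value with probability at most $2e^{-T\xi^2/8}\le2e^{-100\nu}$. Take a union bound over types and epochs. □

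**Theorem 4.1** *There are absolute constants $c,C'>0$ with the following property. Let $\epsilon\le1/5000$ and $V=\epsilon^{-2}\log k\log d$, and suppose $\min\{k,d\}\ge V^{C'}$. For every $n\le cV$, there are a prior over distributions on $\{0,1\}^d$ and a deterministic analyst asking at most $k$ queries such that every curator with $n$ samples answers all of them $\epsilon$-accurately with probability at most $e^{-cV}$.*

**Proof**. We have $\nu=\Theta(V)$, so $n\le cV\le\nu/8$ for a small enough $c$. Also, $B,T\le V^{O(1)}$. The analyst asks $(n+1)(T2^\lambda+\nu)\le V^{O(1)}\sqrt k$ queries, and a record takes $V^{O(1)}2^R\le V^{O(1)}\sqrt d$ bits. For large enough $C'$, these are at most $k$ and $d$.

The events of Lemmas 4.1 and 4.2 hold together with probability at least $1-e^{-\nu}$. Suppose they hold and all answers are accurate. We show by induction that each epoch accuses at least one type, and only active types. This is impossible for $n+1$ epochs.

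By the induction hypothesis, at most $n$ types have been accused, so Lemma 4.1 applies. Choosing the largest answer loses at most $2\epsilon$ in the query's mean. Hence

$$\frac1G\sum_g\frac1T\sum_t\sigma^t_g\,\mu_g(\tau_{t,g})\ge5\epsilon-4\epsilon=\epsilon .$$

Take a group $g$ whose inner average is at least $\epsilon$, and let $\phi(i)=\frac1T\sum_t\sigma_g^t\,\mathbb I(\tau_{t,g}=i)$. Since $\mu_g$ sums to zero and $D_{g,j}=\phi(j)-\phi(j-1)$,

$$\epsilon\le\sum_{i=0}^R\big(\phi(i)-\phi(0)\big)\mu_g(i)\le R(R+1)\max_j|D_{g,j}| .$$

So some type has $|D_{g,j}|\ge4\xi$.

By Chebyshev's inequality, at least $9/10$ of the population estimates any given score to within $\xi$. The accusing query for this type therefore has mean at least $9/10$, and the type is accused. By Lemma 4.2, the accusing query for an inactive type has mean at most $1/10$, so no inactive type is accused. □

**Corollary 4.1** *Fix $\epsilon\le1/5000$ and $\delta\le1/2$. The following hold for large $n$.*

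1. *If $\log d\le n^{1-\alpha}$ for a fixed $\alpha>0$, then $2^{n^{\Omega(\alpha)}}$ queries can be answered under every prior.*
2. *If $\log d\ge n/\log n$, then under some prior $n^{O(1)}$ queries defeat every curator.*
3. *For some $d=n^{O(1)}$ and some prior, $2^{n/\log n}$ queries defeat every curator. In contrast, $2^{\Omega(n)}$ non-adaptive queries can always be answered.*

**Proof**. Part 1 follows from Theorem 3.2. For parts 2 and 3, apply Theorem 4.1 with $\log k$ and $\log d$ equal to $\lceil A\log n\rceil$ and $\lfloor n/\log n\rfloor$, in the two possible orders, for a large constant $A$. Padding the records extends part 2 to larger $d$. □

## 5 CONCLUSIONS

A shared prior reduces the price of dimension in adaptive data analysis from $\sqrt d$ to $\log d$. This factor cannot be removed: in the range of Theorem 4.1, it multiplies the full static rate. Elder's question therefore has a negative answer. Unbounded curators can nevertheless answer superpolynomially many queries until the dimension is almost exponential in the sample size.

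Two matters remain open. Our bounds differ by a power of $\log(k/(\epsilon\delta))$, which we have not tried to optimize, and we do not know whether $O(\epsilon^{-2}\log d\log(k/\delta))$ samples always suffice. Also, **RAMP** requires exact nested posterior computations. The hardness result of Nissim et al. (2023) rules out an efficient mechanism for all priors under their assumptions, but structured priors may admit one.
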